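# A SHORT PROOF OF ORACLE RECOVERY FOR LEBESGUE-CONTRASTIVE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem on Lebesgue-contrastive prediction (LECP) states that a consistent score and a consistent quantile level produce conformal regions that have asymptotic conditional coverage and converge in volume to the conditional highest-density region. We give a short, self-contained proof under the original assumptions. Coverage follows from one elementary fact: a sequence converging in probability to a nonzero limit has the sign of that limit with probability tending to one. A pointwise inequality then converts the probability of the misclassified set into a bound on its volume. This removes the separate analysis of Lebesgue measure near the target contour. Beyond basic properties of expectation and convergence in probability, the proof uses only Markov's inequality and the weak law of large numbers for indicators.

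## 1 INTRODUCTION

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^d$, and suppose that $Y$ has a conditional density $p(\cdot\mid x)$ with respect to Lebesgue measure $\mu$. Given $\alpha\in(0,1)$, the ideal prediction region at $x$ solves

$$\min_{C\subseteq\mathcal Y}\ \mu(C)\qquad\text{subject to}\qquad \mathbb P(Y\in C\mid X=x)\ge 1-\alpha. \tag{1}$$

A solution is the highest-density region (HDR) $C^\star_\alpha(x)=\{y:p(y\mid x)\ge c_\alpha(x)\}$ whenever the level $c_\alpha(x)>0$ satisfies

$$\mathbb P\big(Y\in C^\star_\alpha(x)\mid X=x\big)=1-\alpha \tag{2}$$

(Polonik, 1995; Hyndman, 1996).

Anonymous (2026) introduced LECP, which estimates this region from a learned score, a learned conditional quantile of that score, and a split conformal correction. Their Theorem 2 shows that the correction vanishes, that conditional coverage holds asymptotically, and that the symmetric difference with the HDR has vanishing volume. Its proof passes through five lemmas. It constructs sets of good covariates from gaps in the oracle distribution function, and it analyzes a band around the target contour twice, first in probability and then in Lebesgue measure.

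We reprove that theorem with three simplifications: (1) the score, the level, and the correction are all handled by evaluating a monotone function at two points and applying one sign lemma; (2) the two points avoid the atoms of a single marginal law, so the conditional quantile step reduces to taking a conditional expectation; (3) the volume statement is deduced from the coverage argument by integrating a pointwise inequality.

## 2 RELATED WORK

**Oracle recovery in conformal prediction.** The theorem, its notation, and the order in which we treat the score, level, and correction are due to Anonymous (2026). We know of no other proof of the full statement. The notion of asymptotic conditional coverage comes from Lei et al. (2018) and Sesia & Candès (2020). The closest general argument is that of Angelopoulos et al. (2024, Section 5.4), who pass from convergence of scores in probability to convergence of the conformal quantile, and then to vanishing mass of the symmetric difference. Our calibration and coverage steps follow that principle and are proved here in full. Izbicki et al. (2022) showed that vanishing mass implies asymptotic conditional coverage.

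**Learned levels and highest-density regions.** Cauchois et al. (2021) prove oracle recovery for randomized, quantile-centered scores on a finite label set, assuming that the learned level converges to the oracle level. Izbicki et al. (2022) treat HDRs on a bounded response space, with density error controlled uniformly in the response. Sampson & Chan (2024) show that the conformal adjustment to a well-estimated HDR is asymptotically negligible. Ohn (2026) obtains minimax rates on a compact response space under smoothness and margin conditions. The theorem considered here assumes no boundedness, smoothness, or margin rate, and convergence to the oracle level has to be proved.

**Quantile and level-set stability.** Our sign lemma is a special case of the continuous mapping theorem, and locating a quantile from two values of a distribution function is classical (van der Vaart, 1998, Theorem 2.3 and Lemma 21.2). Analyses of plug-in level sets commonly control a band around the contour (Cadre, 2006; Rigollet & Vert, 2009). Converting mass into volume through a positive density level is also a standard idea. It appears in Anonymous (2026, Proposition 1), in Ohn (2026, Lemma 3.1), and, as we recall, in the regression case study of Angelopoulos et al. (2024). Lemma 2 below applies it to the symmetric difference, with an $L^2$ remainder.

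## 3 LEBESGUE-CONTRASTIVE PREDICTION

### 3.1 Oracle Score and Level

Fix $\lambda,\beta>0$. The function $\psi(u)=(1+e^{u/\beta})^{-1}$ is positive and strictly decreasing on $\mathbb R$; set $\psi(+\infty)=0$. The oracle score, level, and centered score are

$$s^\star(x,y)=\beta\log\frac{\lambda}{p(y\mid x)},\qquad t^\star_\alpha(x)=\beta\log\frac{\lambda}{c_\alpha(x)},\qquad g^\star_\alpha=s^\star-t^\star_\alpha, \tag{3}$$

with $s^\star=+\infty$ where $p=0$. Thus $C^\star_\alpha(x)=\{y:g^\star_\alpha(x,y)\le0\}$. The oracle discriminator is $D^\star=\psi(s^\star)=p/(p+\lambda)$.

### 3.2 Fitted Score and Conformal Calibration

Let $\mathcal F_n$ be the $\sigma$-field of all data and randomness used before calibration. It determines a score $\widehat s_n(x,y)$ and a level $\widehat t_n(x)$; how they are trained plays no role below. Put $\widehat g_n=\widehat s_n-\widehat t_n$ and $\widehat D_n=\psi(\widehat s_n)$.

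Given calibration pairs $(X_i,Y_i)$, $1\le i\le m=m_n$, set $k=\lceil(m+1)(1-\alpha)\rceil$. Let $\widehat\gamma_n$ be the $k$-th smallest of $\widehat g_n(X_1,Y_1),\dots,\widehat g_n(X_m,Y_m),+\infty$. The prediction region is

$$\widehat C_{\alpha,n}(x)=\{y:\widehat g_n(x,y)\le\widehat\gamma_n\}. \tag{4}$$

Let $\mathcal H_n$ be generated by $\mathcal F_n$ and the calibration pairs. From now on, $(X,Y)$ denotes the test pair.

## 4 THEORETICAL ANALYSIS

All conditional densities and distributions are taken in jointly measurable versions. The conditional distribution function of the fitted score and its set of $(1-\alpha)$-quantiles are

$$\widehat F_{n,x}(u)=\mathbb P\big(\widehat s_n(X,Y)\le u\mid X=x,\mathcal F_n\big),\qquad \mathcal T_n(x)=\{q:\widehat F_{n,x}(q^-)\le1-\alpha\le\widehat F_{n,x}(q)\}.$$

The set $\mathcal T_n(x)$ is nonempty because it contains $\inf\{q:\widehat F_{n,x}(q)\ge1-\alpha\}$.

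### 4.1 Asymptotic Conditional Coverage and Minimum-Volume Optimality

The following definition and assumptions restate those of Anonymous (2026).

**Definition 1** (Asymptotic conditional coverage)**.** *The regions have asymptotic conditional coverage at level $1-\alpha$ if some $\mathcal H_n$-measurable random sets $\Lambda_n\subseteq\mathcal X$ satisfy*

$$\mathbb P(X\notin\Lambda_n\mid\mathcal H_n)=o_P(1),\qquad \sup_{x\in\Lambda_n}\Big|\mathbb P\big(Y\in\widehat C_{\alpha,n}(x)\mid X=x,\mathcal H_n\big)-(1-\alpha)\Big|=o_P(1). \tag{5}$$

**Assumption 1** (Sampling)**.** *The calibration and test pairs are i.i.d. and jointly independent of $\mathcal F_n$, and $m\to\infty$. The maps $\widehat s_n$ and $\widehat t_n$ take real values and are jointly measurable in their arguments and the fitting randomness.*

**Assumption 2** (Oracle regularity)**.** *A measurable $c_\alpha:\mathcal X\to(0,\infty)$ satisfies (2). For almost every $x$ under the law of $X$, the contour $\{y:p(y\mid x)=c_\alpha(x)\}$ is $\mu$-null and, for all $\varepsilon>0$,*

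$$\mathbb P\big(g^\star_\alpha(X,Y)\le-\varepsilon\mid X=x\big)<1-\alpha<\mathbb P\big(g^\star_\alpha(X,Y)\le\varepsilon\mid X=x\big). \tag{6}$$

**Assumption 3** (Estimation consistency)**.** *The following conditions are invoked individually:*

$$\mathbb E\big[(\widehat D_n(X,Y)-D^\star(X,Y))^2\,\big|\,\mathcal F_n\big]=o_P(1), \tag{7}$$

$$\mathbb E\Big[\int_{\mathcal Y}(\widehat D_n(X,y)-D^\star(X,y))^2\,d\mu(y)\,\Big|\,\mathcal F_n\Big]=o_P(1), \tag{8}$$

$$\mathbb E\big[\min\{1,\operatorname{dist}^2(\widehat t_n(X),\mathcal T_n(X))\}\,\big|\,\mathcal F_n\big]=o_P(1). \tag{9}$$

**Theorem 1** (Oracle recovery; Theorem 2 of Anonymous, 2026)**.** *Let Assumptions 1 and 2 hold.*

(i) ***Coverage.*** *Under (7) and (9), $\widehat\gamma_n\xrightarrow{P}0$ and the regions $\widehat C_{\alpha,n}$ satisfy Definition 1.*

(ii) ***Volume.*** *If (8) also holds, then $\mu\big(\widehat C_{\alpha,n}(X)\triangle C^\star_\alpha(X)\big)\xrightarrow{P}0$.*

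Probability here refers to the fitting randomness, the calibration sample, and the test pair together. Appendix A contains the whole proof and uses no result of Anonymous (2026).

### 4.2 Comparison with the Original Argument

Table 1 shows what replaces each part of the original proof. The largest change is in part (ii). Every misclassified response belongs to one of the two regions, so either $D^\star$ or $\widehat D_n$ is large there. Hence either the true density is large or the estimation error is large. The coverage argument controls the first possibility, and (8) controls the second. Distance from the contour never enters this step.

Table 1: The two proofs, by task. Lemma numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Appendix A |
|---|---|---|
| Score | Truncation and uniform continuity (Lemma 1) | Sign lemma |
| Level | Oracle gap function, conditional error function, good covariate sets (Lemmas 1–2) | Sign lemma, averaged given $X$ |
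| Correction | Comparison of distribution functions with an explicit gap (Lemma 3) | Sign lemma, averaged over the sample |
| Misclassified mass | Transformed thresholds and a three-event comparison (Lemma 4) | Sign lemma at zero |
| Misclassified volume | Finiteness and shrinkage of contour bands, then a further double limit (Lemma 5) | One pointwise inequality |

## 5 CONCLUSIONS

Oracle recovery for LECP follows from the stability of signs under convergence in probability and one inequality between mass and volume. The argument keeps the full generality of the original theorem, including unbounded response spaces, unbounded densities, tied scores, and levels $c_\alpha(x)$ with no common positive lower bound.

**Limitations and future work.** Our contribution is the shorter proof. The theorem is not new, and the tools are classical. Like the original, the argument takes estimation consistency as given and yields no rate. Lemma 2 is nonasymptotic, however, and could be used to transfer rates for mass and estimation error to volume.

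## REFERENCES

Anastasios N. Angelopoulos, Rina Foygel Barber, and Stephen Bates. Theoretical foundations of conformal prediction, 2024. arXiv:2411.11824.

Anonymous. Lebesgue-contrastive prediction for multivariate conformal regression, 2026. Submission to ICLR 2027.

Benoît Cadre. Kernel estimation of density level sets. *Journal of Multivariate Analysis*, 97(4):999–1023, 2006.

Maxime Cauchois, Suyash Gupta, and John C. Duchi. Knowing what you know: Valid and validated confidence sets in multiclass and multilabel prediction. *Journal of Machine Learning Research*, 22(81):1–42, 2021.

Rob J. Hyndman. Computing and graphing highest density regions. *The American Statistician*, 50(2):120–126, 1996.

Rafael Izbicki, Gilson Shimizu, and Rafael B. Stern. CD-split and HPD-split: Efficient conformal regions in high dimensions. *Journal of Machine Learning Research*, 23(87):1–32, 2022.

Jing Lei, Max G'Sell, Alessandro Rinaldo, Ryan J. Tibshirani, and Larry Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523):1094–1111, 2018.

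Ilsang Ohn. Coverage and shape of conformal highest-density sets: A minimax theory, 2026. arXiv:2611.11909.

Wolfgang Polonik. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *The Annals of Statistics*, 23(3):855–881, 1995.

Philippe Rigollet and Régis Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15(4):1154–1178, 2009.

Max Sampson and Kung-Sik Chan. Flexible conformal highest predictive conditional density sets, 2024. arXiv:2406.18052.

Matteo Sesia and Emmanuel J. Candès. A comparison of some conformal quantile regression methods. *Stat*, 9(1):e261, 2020.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A THEORETICAL PROOFS

### A.1 Notation and preliminaries

Only the joint law at each $n$ matters, so we use the same independent test pair for all $n$. Since $k/m\to1-\alpha$, we may take $n$ large enough that $k\le m$, which makes $\widehat\gamma_n$ finite. We write "w.h.p." for "with probability tending to one." Set

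$$S_n=\widehat s_n(X,Y),\qquad S=s^\star(X,Y),\qquad Z=S-t^\star_\alpha(X).$$

Both $S$ and $Z$ are almost surely finite, because $0<p(Y\mid X)<\infty$ almost surely. The null-contour condition gives $\mathbb P(Z=0)=0$. With $\Delta_n(x)=\widehat C_{\alpha,n}(x)\triangle C^\star_\alpha(x)$, define

$$M_n(x)=\int_{\Delta_n(x)}p(y\mid x)\,d\mu(y),\qquad L_n(x)=\int_{\mathcal Y}\big(\widehat D_n(x,y)-D^\star(x,y)\big)^2\,d\mu(y).$$

By Tonelli's theorem, these are jointly measurable in $x$ and the data.

Every nonnegative $V$ satisfies $\mathbb E[1\wedge V]\le\mathbb E\big[1\wedge\mathbb E[V\mid\mathcal F_n]\big]$. By bounded convergence, (7), (8), and (9) therefore imply, respectively,

$$\psi(S_n)\xrightarrow{P}\psi(S),\qquad L_n(X)\xrightarrow{P}0,\qquad \operatorname{dist}\big(\widehat t_n(X),\mathcal T_n(X)\big)\xrightarrow{P}0. \tag{10}$$

Assumption 3 is used only through (10), and the middle limit is used only for part (ii).

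### A.2 Two elementary lemmas

**Lemma 1** (Sign stability)**.** *Let $V_n\xrightarrow{P}V$ be real random variables, and let $u\in\mathbb R$ satisfy $\mathbb P(V=u)=0$. Then $(V_n-u)(V-u)>0$ w.h.p. In particular, $\mathbf 1\{V_n\le u\}\to\mathbf 1\{V\le u\}$ in $L^1$.*

*Proof.* If $(V_n-u)(V-u)\le0$, then $|V-u|\le|V_n-V|$. This event has probability at most $\mathbb P(|V-u|\le\delta)+\mathbb P(|V_n-V|>\delta)$. Let $n\to\infty$ and then $\delta\downarrow0$. □

**Lemma 2** (Volume from mass)**.** *For every $x$ and every real $\tau\ge\max\{t^\star_\alpha(x),\,\widehat t_n(x)+\widehat\gamma_n\}$,*

$$\psi(\tau)^2\,\mu(\Delta_n(x))\le\frac2\lambda M_n(x)+2L_n(x). \tag{11}$$

*Proof.* A point $y\in\Delta_n(x)$ lies in one of the two regions, so $s^\star(x,y)\le\tau$ or $\widehat s_n(x,y)\le\tau$. In either case, $\psi(\tau)\le D^\star+|\widehat D_n-D^\star|$ at $(x,y)$. Since $(D^\star)^2\le D^\star\le p/\lambda$, squaring gives $\psi(\tau)^2\le2p/\lambda+2(\widehat D_n-D^\star)^2$. Integrate over $\Delta_n(x)$. □

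### A.3 Proof of Theorem 1

*Proof.* In the first three steps, $u\in\{-\varepsilon,\varepsilon\}$, where $\varepsilon>0$ is any number with $\mathbb P(|Z|=\varepsilon)=0$. Only countably many values are excluded, so $\varepsilon$ can be arbitrarily small.

**Score.** By (10), $\psi(S_n)-\psi(S+u)\xrightarrow{P}\psi(S)-\psi(S+u)$, and the limit has the sign of $u$. By Lemma 1, $\psi(S+\varepsilon)<\psi(S_n)<\psi(S-\varepsilon)$ w.h.p., which means $|S_n-S|<\varepsilon$. Hence $S_n\xrightarrow{P}S$.

**Level.** Since $S_n-t^\star_\alpha(X)\xrightarrow{P}Z$, Lemma 1 gives $\mathbf 1\{S_n\le t^\star_\alpha(X)+u\}\to\mathbf 1\{Z\le u\}$ in $L^1$. Conditional expectation given $(X,\mathcal F_n)$ is an $L^1$ contraction, and $(X,Y)$ is independent of $\mathcal F_n$. Therefore

$$\widehat F_{n,X}\big(t^\star_\alpha(X)+u\big)\xrightarrow{P}\mathbb P(Z\le u\mid X).$$

By (6) and Lemma 1 at the threshold $1-\alpha$, w.h.p.

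$$\widehat F_{n,X}\big(t^\star_\alpha(X)-\varepsilon\big)<1-\alpha<\widehat F_{n,X}\big(t^\star_\alpha(X)+\varepsilon\big).$$

On this event, monotonicity places every point of $\mathcal T_n(X)$ within $\varepsilon$ of $t^\star_\alpha(X)$. The last limit in (10) now yields $\widehat t_n(X)\xrightarrow{P}t^\star_\alpha(X)$, and so $\widehat g_n(X,Y)\xrightarrow{P}Z$.

**Calibration.** Let $\widehat G_n$ and $G^\star_n$ be the empirical distribution functions of $\widehat g_n(X_i,Y_i)$ and $g^\star_\alpha(X_i,Y_i)$, $1\le i\le m$. Given $\mathcal F_n$, each calibration pair has the law of the test pair. Thus, by Lemma 1,

$$\mathbb E\big|\widehat G_n(u)-G^\star_n(u)\big|\le\mathbb E\big|\mathbf 1\{\widehat g_n(X,Y)\le u\}-\mathbf 1\{Z\le u\}\big|\to0.$$

The weak law of large numbers for $G^\star_n(u)$ then gives $\widehat G_n(u)\xrightarrow{P}\mathbb P(Z\le u)$. Averaging (6) over $X$ shows that $\mathbb P(Z\le-\varepsilon)<1-\alpha<\mathbb P(Z\le\varepsilon)$. Since $k/m\to1-\alpha$, w.h.p.

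$$\widehat G_n(-\varepsilon)<k/m<\widehat G_n(\varepsilon).$$

On this event the $k$-th smallest score lies in $(-\varepsilon,\varepsilon]$. Hence $\widehat\gamma_n\xrightarrow{P}0$.

**Coverage.** We now have $\widehat g_n(X,Y)-\widehat\gamma_n\xrightarrow{P}Z$. Independence of $(X,Y)$ from $\mathcal H_n$ and Lemma 1 at zero give

$$b_n:=\mathbb E M_n(X)=\mathbb E\big|\mathbf 1\{\widehat g_n(X,Y)-\widehat\gamma_n\le0\}-\mathbf 1\{Z\le0\}\big|\to0. \tag{12}$$

Take $\Lambda_n=\{x:M_n(x)\le\sqrt{b_n}\}$. (If (2) is assumed only almost everywhere, remove its exceptional null set from $\Lambda_n$.) Markov's inequality gives $\mathbb P(X\notin\Lambda_n)\le\sqrt{b_n}$, a bound that also holds when $b_n=0$. So $\mathbb P(X\notin\Lambda_n\mid\mathcal H_n)\to0$ in $L^1$. By (2), the conditional coverage at $x$ differs from $1-\alpha$ by at most $M_n(x)$, which is at most $\sqrt{b_n}$ on $\Lambda_n$. This proves (i).

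**Volume.** By the level and calibration steps, $\widehat t_n(X)+\widehat\gamma_n\le t^\star_\alpha(X)+1$ w.h.p. On this event, Lemma 2 gives

$$\mu(\Delta_n(X))\le\frac{2M_n(X)/\lambda+2L_n(X)}{\psi\big(t^\star_\alpha(X)+1\big)^2}.$$

The numerator tends to zero in probability by (12) and (10). The denominator is a positive random variable that does not depend on $n$. This proves (ii). □
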